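# Implicit Regularization in Tensor Factorization Yields Exact Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on an overparameterized tensor factorization is observed to complete low rank tensors, although nothing in its objective asks for low rank. We prove that gradient flow from vanishing random initialization does so. The result covers well-conditioned tensors with spread out, nearly orthogonal factors, of any order $N\ge3$ and dimension $d$. The flow finds the tensor, its rank and its rank one terms. At polynomial widths, including those that express all tensors, about $d^{N-1}$ random entries suffice. At high orders, further width lowers the requirement to about $d^{4-4/N}$, so the exponent stays below four at every order. For rank one tensors and large widths, $d^{1+\theta}$ entries suffice for every $\theta>0$, which is nearly optimal. In contrast, minimizing any orthogonally invariant norm fails below $d^{N/2}$ entries.

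## 1 Introduction

Overparameterized models can fit their training data in many ways, most of which predict poorly. Gradient-based training often finds a good fit anyway, and this is attributed to an *implicit regularization* towards simple predictors. A concrete test of the explanation is whether training provably recovers a simple ground truth from few samples. Matrix factorization passes this test: from small initialization it recovers low rank matrices from linear measurements (Li et al., 2018; Stöger & Soltanolkotabi, 2021) and from random entries (Ma & Fattahi, 2024).

*Tensor factorization*, which corresponds to a shallow network with a multiplicative non-linearity (Cohen et al., 2016), is the natural next case. Razin & Cohen (2020) found experimentally that it completes low rank tensors. Razin, Maman & Cohen (2021) explained why its components should be learned one at a time. Under the Huber loss and a separation condition on the initialization, they proved that training initially follows a rank one trajectory. Their analysis leaves open whether the missing entries are recovered. Later descriptions of entire trajectories treat fully observed orthogonal tensors (Ge et al., 2021; Yarotsky et al., 2026), where no question of generalization arises. Guarantees for completion by gradient descent use a spectral initialization and the true rank, and Cai et al. (2019) give reasons to doubt random initialization when samples are scarce.

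This paper proves that unregularized, overparameterized gradient flow solves tensor completion. The initialization is i.i.d., and the rank is not supplied. As the initialization scale vanishes, exactly $r$ of the $R$ components converge to the $r$ terms of the ground truth, and the others vanish. Up to powers of the rank, the incoherence and $\log d$, the sufficient number of entries is
$$\Big(d\big/(\log R)^{\frac{N-4}{N-2}}\Big)^{N-1},\qquad d\le R\le \exp(d^{1-2/N}).$$
For $N\ge5$ this decreases with the width, from $d^{N-1}$ to $d^{4-4/N}$. For rank one tensors we reach $d^{1+\theta}$ at every order.

These sample sizes also bear on whether the implicit regularization is better described by a rank or by a norm. They include regimes in which gradient flow succeeds while every orthogonally invariant norm, the tensor nuclear norm among them, does essentially no better than predicting zero.

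Section 2 sets up the problem. Section 3 reduces the dynamics to a race between components. Section 4 states the recovery theorems, and Section 5 compares them with norm minimization. Sections 6 and 7 discuss related work and open questions. Full proofs are in Appendix A.

## 2 Tensor Factorization

The ground truth is an order $N\ge3$ tensor with all modes of dimension $d$:
$$\mathcal W^*=\sum_{i=1}^r\lambda_i\,a_i^1\otimes\cdots\otimes a_i^N,\qquad \|a_i^n\|=1 .$$
Here $\|\cdot\|$ is the Euclidean norm. For $v\in\mathbb R^d$ and $q\in[2,\infty]$ let $|v|_q=d^{1/2-1/q}\|v\|_q$, so that $\|v\|\le|v|_q\le|v|_\infty$. We call $|v|_\infty=\sqrt d\,\|v\|_\infty$ the *height* of $v$.

**Assumption 1.** For all $n$ and all $i\ne i'$: $\ \lambda_i\in[1,\kappa]$, $\ |a_i^n|_\infty\le\mu$, and $|\langle a_i^n,a_{i'}^n\rangle|\le\nu$.

Each entry belongs to the observed set $\Omega$ independently with probability $p$. The expected sample size is $m=pd^N$. A factorization of width $R$ has end tensor $\mathcal W_e=\sum_{j=1}^R\otimes_n w_j^n$. Its weights follow gradient flow on
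$$\mathcal J=\frac1{2p}\sum_{I\in\Omega}\big([\mathcal W_e]_I-[\mathcal W^*]_I\big)^2 .$$
When $R\ge d^{N-1}$ the factorization expresses every tensor, so the objective places no constraint on unobserved entries.

For a tensor $F$ and a tuple $\xi=(\xi^1,\dots,\xi^N)$, write $F(\xi)=\langle F,\otimes_n\xi^n\rangle$. Let $\nabla_nF$ be its gradient in $\xi^n$. With $D=p^{-1}\mathbf 1_\Omega-1$, and $\circ$ denoting the entrywise product, the flow is
$$\dot w_j=\nabla G(w_j),\qquad G=(1+D)\circ(\mathcal W^*-\mathcal W_e).\tag{1}$$
We initialize at $w_j(0)=\alpha\,\xi_j(0)$. The entries of the $\xi_j(0)$ are i.i.d., and are either uniform on a symmetric interval or centered Gaussian.

**Definition 1.** Given $\Omega$ and the $\xi_j(0)$, gradient flow *recovers* $\mathcal W^*$ if both of the following hold.

1. For all sufficiently small $\alpha$, the weights converge as $t\to\infty$ to a global minimizer of $\mathcal J$.
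2. There are distinct $j_1,\dots,j_r$ such that, as $\alpha\to0$, component $j_i$ of this minimizer tends to $\lambda_i\otimes_na_i^n$, and all other weight vectors tend to zero.

In particular, recovery implies $\lim_{\alpha\to0}\lim_{t\to\infty}\mathcal W_e(t)=\mathcal W^*$.

## 3 Dynamical Characterization

Following Kunin et al. (2025), we call a component *dormant* while its weights are of order $\alpha$, and *active* afterwards. This section is deterministic. In it, $K\ge r\mu$ is any number exceeding a constant that depends on $N$ and $\kappa$.

We begin with active components. Write each as $\omega\otimes_nu^n$, with unit vectors $u^n$. For $S\subseteq[r]$, the *tube* $\mathcal T_S$ consists of the families $(\omega_i,u_i)_{i\in S}$ with
$$|u_i^n-a_i^n|_q\le\eta,\qquad 0\le\omega_i\le\lambda_i+\eta .$$
Distance in $\mathcal T_S$ is the largest difference in any $\omega_i$ or, in the norm $|\cdot|_q$, in any $u_i^n$. Flipping the signs of an even number of modes of a component is a symmetry of (1), and we apply such flips without comment.

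**Definition 2.** Let $\nu\le\eta\le K^{-5}$. The set $\Omega$ is *$(q,\eta)$-admissible* if, on every tube $\mathcal T_S$, the vectors
$$z_i^n=\nabla_n\Big[D\circ\Big(\mathcal W^*-\sum_{i'\in S}\omega_{i'}\otimes_ku_{i'}^k\Big)\Big](u_i)$$
are bounded by $\eta K^{-3}$ and are $K^{-3}$-Lipschitz, both in $|\cdot|_q$.

**Lemma 1.** *Let $\Omega$ be admissible. Each tube $\mathcal T_S$ has an interior point $(\hat\omega,\hat u)$, equal to $(\lambda,a)$ when $S=[r]$, with the following property for small $\alpha$ and $v$.*

*Suppose $|S|$ components lie in $\mathcal T_S$ with all $\omega_i\ge\omega_0>0$. As long as the sum of the other components has norm at most $v$, these components stay in $\mathcal T_S$. After time $C\omega_0^{-(1-2/N)}+t$, their distance from $(\hat\omega,\hat u)$ is at most $Ce^{-ct}+C'v$. The constants do not depend on $\alpha$, $v$ or $\omega_0$.*

*Proof sketch (for proof see Subappendix A.3).* Every direction and amplitude moves towards its image under one contraction of the tube. The point $(\hat\omega,\hat u)$ is the fixed point of that contraction. ∎

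Define
$$\mathcal W_S=\sum_{i\in S}\hat\omega_i\otimes_n\hat u_i^n,\qquad F_S=(1+D)\circ(\mathcal W^*-\mathcal W_S),$$
so that $F_{[r]}=0$. A *schedule* is a vector $(t_1,\dots,t_r)$ of positive times. It determines the sets $S(\tau)=\{i:t_i\le\tau\}$ and the *dormant flow*
$$\xi'(\tau)=\nabla F_{S(\tau)}(\xi(\tau)).\tag{2}$$
A solution *blows up toward $i$* if it diverges in finite time and its directions $u^n=\xi^n/\|\xi^n\|$ eventually satisfy $|u^n-a_i^n|_q\le\eta/2$.

**Proposition 1.** *Let $\Omega$ be admissible. Suppose there are a schedule with distinct times, and indices $j_1,\dots,j_r$, such that under (2) each $\xi_{j_i}$ blows up toward $i$ at time $t_i$ and no other $\xi_j$ blows up. Then gradient flow recovers $\mathcal W^*$. Moreover, for every $\tau\notin\{t_1,\dots,t_r\}$,*
$$\lim_{\alpha\to0}\mathcal W_e(\alpha^{2-N}\tau)=\mathcal W_{S(\tau)} .$$

*Proof sketch (for proof see Subappendix A.4).* In the time $\tau=\alpha^{N-2}t$, dormant components follow (2). Shortly before one blows up it enters a tube, and by Lemma 1 its transition takes vanishing time. The Łojasiewicz inequality controls the flow after the last transition. ∎

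## 4 Implicit Tensor Rank Minimization

Our main result is that random observations and a random initialization meet the conditions of Proposition 1.

**Theorem 1.** *For every $N\ge3$ and $\kappa\ge1$ there is $C_0$ such that the following holds for $d\ge C_0$. Let $d\le R\le\exp(d^{1-2/N})$ and $L=\log R$. Put $K=r\mu\log d$ for uniform initialization, and $K=r\mu L$ for Gaussian initialization. Suppose Assumption 1 holds, with*
$$\nu\le K^{-C_0}L^{-\frac1{N-2}}\qquad\text{and}\qquad m\ge K^{C_0}\Big(d\big/L^{\frac{N-4}{N-2}}\Big)^{N-1}.$$
*Then, with probability at least $1-1/K$, gradient flow recovers $\mathcal W^*$.*

*Proof sketch (for proof see Subappendix A.5).* Two difficulties arise from the missing entries.

First, a worst-case bound on the sampling error exceeds the signal that a random component feels. However, the flow driven by the error alone is a Lipschitz function of the initialization, and it has mean zero by sign symmetry. Concentration shows that it barely moves any coordinate or any overlap with a true factor.

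Second, a component that narrowly loses the race for a term is large when that term is learned, and may go on to fit the sampling error. We show that a very small shift of its initialization turns a narrow loser into a winner, while changing the probability density by a factor close to one. Narrow losers are therefore much rarer than winners. Since there are at most $r$ winners, with high probability there are no narrow losers. ∎

For fixed $r$ and $\mu$, Theorem 1 requires $d^{N-1}\operatorname{polylog}d$ entries at any polynomial width $R\ge d$. With uniform initialization and the largest allowed width, it requires $d^{4-4/N}\operatorname{polylog}d$ entries.

Tensors of fixed rank with Gaussian factors, as in the experiments of Razin et al. (2021), are covered after normalization. With high probability they have $\mu=O(\sqrt{\log d})$ and $\nu=O(\sqrt{\log d/d})$.

When $r=1$, the first transition removes the whole residual, so narrow losers do no harm. The sample size can then approach the number of degrees of freedom, which is of order $d$.

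**Theorem 2.** *For every $N\ge3$ and $\theta\in(0,1]$ there is $c_0>0$ such that the following holds. Let $r=1$, $\mu\le d^{c_0}$, $m\ge d^{1+\theta}$ and $R\ge\exp(d^{1-c_0})$. With uniform initialization, gradient flow recovers $\mathcal W^*$ with probability tending to one as $d\to\infty$.*

*Proof sketch (for proof see Subappendix A.6).* The sampling error can now exceed $\mathcal W^*$ in spectral norm, but it is small on vectors of small height. A bounded number of Picard iterations approximates the dormant flow entrywise. This shows that every initialization in the cube keeps a small height relative to its scale. Hence whichever component blows up first does so toward the ground truth. ∎

## 5 Tensor Rank Versus Norms as Measures of Complexity

Call a norm on tensors *invariant* if it is unchanged when an orthogonal matrix is applied to any mode. Examples are the Frobenius, spectral and nuclear norms, and sums of Schatten norms of matricizations. The following elementary observation shows that all of them need about $d^{N/2}$ entries.

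**Proposition 2.** *Under Assumption 1, with probability at least $1-\delta$, every tensor $\widehat{\mathcal W}$ that minimizes an invariant norm subject to fitting the observations satisfies*
$$\|\widehat{\mathcal W}-\mathcal W^*\|\ge\|\mathcal W^*\|-\kappa r\,m\,d^{-N/2}/\delta .$$

*Proof.* Scale the norm $\|\cdot\|_\circ$ so that unit rank one tensors have norm one. Let $u^1,\dots,u^N$ be unit vectors. Averaging over $\{I,\,2u^n(u^n)^\top-I\}$ in each mode maps $\mathcal W$ to $\mathcal W(u)\otimes_nu^n$. Hence $|\mathcal W(u)|\le\|\mathcal W\|_\circ$.

Filling the unobserved entries with zeros is feasible, so $\|\widehat{\mathcal W}\|_\circ\le\sum_{I\in\Omega}|[\mathcal W^*]_I|$. By Markov's inequality, this is at most $md^{-N/2}\|\mathcal W^*\|/\delta$ with probability at least $1-\delta$. Finally,
$$\|\mathcal W^*\|\,\|\widehat{\mathcal W}-\mathcal W^*\|\ge\|\mathcal W^*\|^2-\langle\widehat{\mathcal W},\mathcal W^*\rangle\ge\|\mathcal W^*\|^2-\kappa r\|\widehat{\mathcal W}\|_\circ .\qquad∎$$

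We have $4-4/N<N/2$ for $N\ge7$, and $1+\theta<N/2$ for all $N\ge3$ when $\theta<1/2$. So for any fixed rank at orders $N\ge7$, and for rank one at every order, there is a polynomially wide range of sample sizes in which gradient flow recovers the tensor and every invariant norm fails.

## 6 Related Work

The closest analyses of training dynamics are those of Razin et al. (2021), Ge et al. (2021) and Yarotsky et al. (2026). Ge et al. study a modified flow. Yarotsky et al. prove that ordinary gradient flow on a fully observed orthogonal tensor is governed by the blow-up times of decoupled low-dimensional systems. Our race rests on the same picture, which is also related to that of Kunin et al. (2025). Missing entries destroy the decoupling and leave a sampling error that an overparameterized model is able to fit. Controlling that error is the main work here. Razin et al. (2022) extend the incremental learning analysis to hierarchical factorizations. Karnik et al. (2024) prove recovery from linear measurements for tubal rank, a different notion from the one studied here.

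Tensor completion with a spectral initialization and known rank is analyzed by Jain & Oh (2014) and Cai et al. (2019). Spectral and sum-of-squares methods work in polynomial time from about $d^{N/2}$ entries (Barak & Moitra, 2016; Montanari & Sun, 2018), which is fewer than we require at polynomial width. Our exponent $N-1$ corresponds to the threshold of randomly initialized power iteration in tensor PCA (Wu & Zhou, 2024).

Explicit regularizers that are not orthogonally invariant, and are in general intractable, attain sample exponents independent of the order (Yuan & Zhang, 2017; Ghadermarzy et al., 2017). Rank one completion can also be solved by linear algebra (Gomez-Leos & López, 2024). The contribution of Theorems 1 and 2 is that gradient flow attains bounded exponents with no regularizer.

Our sampling lemma is a variant of the incoherent spectral norm bound of Yuan & Zhang (2017), proved by counting in the manner of Friedman et al. (1989). The stability argument that ends the proof of Proposition 1 is that of Absil & Kurdyka (2006).

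## 7 Conclusion

The implicit regularization of tensor factorization is strong enough to complete low rank tensors exactly. At large widths it does so from fewer entries than any invariant norm needs.

The results have limits. They concern gradient flow as $\alpha\to0$, and we do not quantify how small $\alpha$ must be. For $r\ge2$ the factors must be nearly orthogonal. Lowering the exponent below $N-1$ takes superpolynomial width, so those results describe generalization and do not give efficient algorithms. We also prove no matching lower bound for $r\ge2$. There, our sample size is dictated by components that narrowly lose the race, and it is open whether they truly prevent completion from a nearly linear number of entries.

## A Deferred Proofs

### A.1 Notations

Constants $C,c>0$ depend only on $N$ and $\kappa$, and in Subappendix A.6 also on $\theta$. They never depend on $C_0$ or $c_0$, which are chosen last. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le K^CY$.

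For a tuple of vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|_q$ is the maximum over modes. We put $P(x)=\prod_nx^n$ for $x\in\mathbb R^N$. A *slice* is the set of entries with one index fixed.

### A.2 Useful Lemmas

Besides the Chernoff, Hoeffding and Bernstein inequalities, we use four known facts.

- **Balancedness** (Razin et al., 2021, Lemma 1). The differences $\|w_j^n\|^2-\|w_j^k\|^2$ are constant under (1).
- **Gaussian concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t\Lambda$ with probability at most $2e^{-t^2/2}$.
- **Kolmogorov's lower bound** (Ledoux & Talagrand, 1991, Lemma 8.1). Let $X$ be a sum of independent centered variables bounded by $b$, with $\operatorname{Var}X=1$. For each $\gamma>0$, if $t$ is large enough and $tb$ is small enough in terms of $\gamma$, then $\mathbb P(X>t)\ge e^{-(1+\gamma)t^2/2}$.
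- **Łojasiewicz's inequality.** Near a zero of a polynomial $\mathcal J\ge0$ we have $\|\nabla\mathcal J\|\ge c'\mathcal J^{b}$, for some $c'>0$ and $b\in(0,1)$.

**Lemma 2.** *Let $m\ge d\log d$ and $\sigma\ge\sqrt{d/m}$. With probability at least $1-1/d$, every slice has at most $Cm/d$ observed entries, and for all $v^1,\dots,v^N$,*
$$|D(v)|\le C(\log d)^3\,\sigma d^{N-1}\,\|v^1\|\,\|v^2\|\prod_{n\ge3}\|v^n\|_\infty .$$
*The same bound holds with any two modes in place of the first two.*

*Proof.* The claim about slices is Chernoff's bound.

By multilinearity we may take $v^n\in\{\pm1\}^d$ for $n\ge3$. First let $v^1,v^2\in\{0,\pm1\}^d$ have supports of sizes $k_1\ge k_2\ge1$. Let $Y$ be the number of observed entries in the support of $\otimes_nv^n$, and let $M=\mathbb EY=k_1k_2m/d^2$. We claim that
$$|pD(v)|\le C\sqrt{Md\log d}.\tag{3}$$

If $M\ge d\log d$, this follows from Bernstein's inequality and a union bound over at most $3^{Nd}$ tuples.

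Otherwise, use $|pD(v)|\le M+Y$. Chernoff's bound, with a union over at most $d^{2k_1}$ pairs of supports, gives $Y\le C\max\{M,k_1\log d\}$. If $Y\le CM$, then (3) holds. If $Y\le Ck_1\log d$, take the geometric mean with the slice bound $Y\le Ck_2m/d$. This again gives (3).

Dividing (3) by $p$ gives $|D(v)|\le C\sigma d^{N-1}\sqrt{k_1k_2\log d}$. A general unit vector can be written as $v=\int_0^1\operatorname{sign}(v)\mathbf 1\{|v|>t\}\,dt$, and the integrand has support of size at most $\min\{d,t^{-2}\}$. Since $\int_0^1\min\{\sqrt d,1/t\}\,dt\le1+\log d$, the lemma follows. ∎

Apply Lemma 2 with $v^n=u^n\circ\xi^n$. Since $K\ge\mu\log d$ in both theorems,
$$\|\nabla_n(D\circ\otimes_ku^k)(\xi)\|\lesssim\sigma\prod_k|u^k|_\infty\prod_{k\ne n}|\xi^k|_\infty .\tag{4}$$
Moreover, if $Z=D\circ\otimes_ku^k$ with $|u|_\infty\le2\mu$, and $|\xi|_\infty\le H$, then
$$\|\nabla^2Z(\xi)\|_{2\to2}\lesssim\sigma H^{N-2},\qquad\|\nabla^2Z(\xi)\|_{\infty\to\infty}\lesssim H^{N-2}.\tag{5}$$
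The second bound holds because $|D|$ sums to at most $Cd^{N-1}$ on each slice.

### A.3 Proof of Lemma 1

On $\mathcal T_S$ define
$$h_i^n=\nabla_n\Big[(1+D)\circ\Big(\mathcal W^*-\sum_{i'\in S}\omega_{i'}\otimes_ku^k_{i'}\Big)\Big](u_i)+\omega_iu_i^n .$$
Then $h_i^n=\lambda_ia_i^n+e_i^n$, where, with all products taken over $k\neq n$,
$$e_i^n=\lambda_i\Big(\prod\langle a_i^k,u_i^k\rangle-1\Big)a_i^n+\sum_{i'\ne i}\lambda_{i'}\prod\langle a_{i'}^k,u_i^k\rangle\,a_{i'}^n-\sum_{i'\in S\setminus i}\omega_{i'}\prod\langle u_{i'}^k,u_i^k\rangle\,u_{i'}^n+z_i^n .\tag{6}$$

For unit vectors, $\langle a,u\rangle=1-\|u-a\|^2/2$. Each cross product in (6) has at least two factors, each of size $O(\eta)$. So the first three terms have $|\cdot|_q$-norm at most $Cr\mu\eta^2$ and Lipschitz constant at most $Cr\mu\eta$. By admissibility, $|e_i^n|_q\le2\eta K^{-3}$ and $e_i^n$ is $2K^{-3}$-Lipschitz.

Let $\Phi$ send $u_i^n$ to $\Phi_u=h_i^n/\|h_i^n\|$, and $\omega_i$ to $\Phi_\omega=\langle h_i^n,u_i^n\rangle$. The latter does not depend on $n$. Normalization costs a factor of at most $C\mu$ in $|\cdot|_q$. Hence $\Phi$ is $CK^{-2}$-Lipschitz and takes values within $C\eta K^{-2}$ of $(\lambda,a)$. It therefore has a unique fixed point $(\hat\omega,\hat u)$, which lies in the interior of the tube. For $S=[r]$, the point $(\lambda,a)$ has zero residual and so is the fixed point.

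Put $\rho_n=\|w^n\|$ for one of the components. Equation (1) becomes
$$\dot u^n=\frac{\omega\|h^n\|}{\rho_n^2}\Big(\Phi_u-u^n+\tfrac12\|\Phi_u-u^n\|^2u^n+O(v)\Big),\qquad
\dot\omega=\omega^2\sum_n\rho_n^{-2}\,\big(\Phi_\omega-\omega+O(v)\big).$$
The constants in $O(v)$ may depend on the instance. The quadratic term has norm at most $C\mu\eta^2\le C\eta K^{-4}$. So for small $v$ the flow points strictly inward whenever $|u^n-a^n|_q=\eta$ or $\omega=\lambda+\eta$, and the tube is invariant.

While $\omega\le1/2$, the AM–GM inequality gives $\dot\omega\ge c\,\omega^{2-2/N}$. After time $C\omega_0^{-(1-2/N)}$, every amplitude is therefore at least $1/2$, and remains so. Balancedness gives $\rho_n^2\le\omega^{2/N}+1$ for small $\alpha$, so from then on both prefactors are at least $c$.

Let $\delta$ be the distance to the fixed point. The image under $\Phi$ is within $CK^{-2}\delta$ of the fixed point, and the quadratic term is at most $C\mu\eta\delta$. Thus $\delta$ decreases at rate at least $c\delta$ whenever $\delta>C'v$. ∎

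### A.4 Proof of Proposition 1

Order the terms so that $t_1<\dots<t_r$, and set $t_0=0$ and $t_{r+1}=\infty$. The rescaled weights $\xi_j^\alpha(\tau)=\alpha^{-1}w_j(\alpha^{2-N}\tau)$ satisfy $(\xi^\alpha_j)'=\nabla G(\xi_j^\alpha)$. Since the loss does not increase, $G$ is bounded uniformly in $\tau$ and in $\alpha\le1$.

We show by induction on $k$ that the following hold as $\alpha\to0$, locally uniformly on $(t_k,t_{k+1})$:

- components $j_1,\dots,j_k$ converge to the fixed point of $\mathcal T_{[k]}$;
- every other $\xi_j^\alpha$ converges to $\xi_j$.

For $k=0$ this is continuous dependence on parameters, because $G=F_\emptyset+O(\alpha^N)$ while the $\xi_j^\alpha$ are bounded.

For the inductive step, fix a small $b>0$. At time $t_k-b$, and for small $\alpha$, components $j_1,\dots,j_k$ lie in $\mathcal T_{[k]}$. Their amplitudes are at least $\alpha^NM_b$, where $M_b\to\infty$ as $b\to0$. While the other $\xi_j^\alpha$ stay bounded, Lemma 1 applies with $v=O(\alpha^N)$. It gives $G\to F_{[k]}$ uniformly from time $t_k+CM_b^{-(1-2/N)}$ on.

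The interval from $t_k-b$ to that time shrinks as $b\to0$, and $G$ is bounded on it. By Grönwall's inequality, on any compact subinterval of $[t_k-b,t_{k+1})$ the other $\xi_j^\alpha$ differ from $\xi_j$ by an amount that vanishes as $\alpha\to0$ and then $b\to0$. In particular they do stay bounded, and the step is complete.

Now consider $\tau=t_r+1$. By the induction and balancedness, the weights at this time converge to a point $w^*$ that holds the $r$ true terms and is zero elsewhere. We have $\mathcal J(w^*)=0$.

In a ball around $w^*$, Łojasiewicz's inequality bounds the remaining length of any trajectory by a constant times a positive power of its current loss. So for small $\alpha$ the trajectory never leaves the ball, and it converges. Its limit is a critical point in the ball, and thus has zero loss. The remaining length tends to zero with $\alpha$, so the limit tends to $w^*$. ∎

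### A.5 Proof of Theorem 1

#### A.5.1 Preliminary Lemmas

Set
$$\sigma=\sqrt{d/m},\qquad B=\sqrt{d/L},\qquad s_0=L^{1/(N-2)},\qquad s_*=K^8s_0,\qquad\varepsilon=K^{-C_0/2}.$$
The bounds on $R$ give $1\le s_0\le B$ and $B\ge d^{1/N}$. The hypotheses give
$$\nu s_0\le\varepsilon,\qquad\sigma\sqrt d\,s_0^{N-2}\le\sigma\sqrt d\,B^{N-3}s_0\le\varepsilon,\qquad\sigma s_0^{N-1}\le\sigma B^{N-2}s_0\le\varepsilon/\sqrt L .\tag{7}$$
For large $C_0$, any quantity that is $\tilde O(\varepsilon)$ lies below any fixed negative power of $K$. Also, $m\le d^N$ forces $K\le d^{N/C_0}$.

Fix an $\Omega$ satisfying Lemma 2, and take $q=\infty$ and $\eta=K^{-5}$. By (4) and multilinearity, $z_i^n$ has height and Lipschitz constant $\lesssim\sigma\sqrt d\le\varepsilon$. So $\Omega$ is admissible.

Split $F_S=U_S+E_S+Z_S$ into the unlearned terms, the fitting error and the sampling error:
$$U_S=\sum_{i\notin S}\lambda_i\otimes_na_i^n,\qquad E_S=\sum_{i\in S}\lambda_i\otimes_na_i^n-\mathcal W_S,\qquad Z_S=D\circ(\mathcal W^*-\mathcal W_S).$$
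The bounds (5) apply to $Z_S$.

**Lemma 3.** *$E_S$ is a sum of at most $(N+1)r$ rank one tensors. In each of them, $N-1$ factors are unit vectors of height at most $2\mu$. The remaining factor has norm $\lesssim\sigma+\nu^{N-1}$ and height $\lesssim\sigma\sqrt d+\nu^{N-1}$.*

*Proof.* Let $\delta=\max\|\hat u_i^n-a_i^n\|\le K^{-5}$. At the fixed point, (4) and (6) give
$$\delta\le C\max\|e_i^n\|\le Cr\delta^2+\tilde O(\sigma+\nu^{N-1}).$$
Hence $\delta$ and $|\hat\omega_i-\lambda_i|$ are $\lesssim\sigma+\nu^{N-1}$. Using (6) again, $|\hat u_i^n-a_i^n|_\infty\le C\mu|e_i^n|_\infty\lesssim\sigma\sqrt d+\nu^{N-1}$. Now write each difference of rank one tensors as a telescoping sum. ∎

The *blocks* of a tuple $\xi$ are the vectors $x_i=(\langle a_i^n,\xi^n\rangle)_n\in\mathbb R^N$. A *vertex* is a vector $\chi\in\{\pm1\}^N$ with $P(\chi)=1$. Distances to vertices are measured in the maximum norm.

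For small $\gamma>0$, every solution of $x'=\nabla P(x)$ that starts in the compact set
$$\mathcal X_\gamma=\{x:\ \|x\|\le(1+\gamma)\sqrt N,\ \ x\text{ is at distance at least }1/6\text{ from every vertex}\}$$
exists on $[0,(1+\gamma)/(N-2)]$. To see this, note that by AM–GM the quantity $\varrho=\|x\|/\sqrt N$ satisfies $\varrho'\le\varrho^{N-1}$, with equality only at multiples of vertices. A solution from $\mathcal X_0$ therefore exists beyond time $1/(N-2)$. The claim follows by compactness and continuous dependence.

Fix such a $\gamma\le1/(100N)$. Define *deadlines* $\bar t_i=(1+\gamma)/((N-2)\lambda_i)\le2$. **Until Subappendix A.5.4, fix a schedule with $t_i\le\bar t_i$ for all $i$.** The field in (2) vanishes after time $2$.

After rescaling $\alpha$, we may write the initialization of a component as
$$\xi(0)=\varphi(g)/\beta,\qquad\beta=\sqrt{2L/N},$$
where $g$ is standard Gaussian and $\varphi$ acts entrywise. In the Gaussian case $\varphi$ is the identity. In the uniform case it is the increasing map that carries the Gaussian law to the uniform law on $[-\sqrt3,\sqrt3]$. In both cases $\varphi$ is odd, $\varphi'$ and $\varphi''$ are bounded, and $\mathbb E\varphi'>0.9$. The entries of $\varphi(g)$ have variance one and are $1$-subgaussian.

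Let $\zeta$ solve $\zeta'=\nabla Z_{S(\tau)}(\zeta)$ with $\zeta(0)=\xi(0)$. Let $\mathcal B$ consist of all the $a_i^n$, together with the factors in Lemma 3 for the sets $S$ that the schedule visits. Then $|\mathcal B|\le Cr^2$. Call $g$ *typical* if the following hold for all $i$, $n$ and $b\in\mathcal B$.

- **(a)** $|\xi(0)|_\infty\le KB$, $\ |\langle b,\xi^n(0)\rangle|\le C\|b\|$, $\ |\langle a_i^n,g^n\rangle|\le C\sqrt L$, and $\sum_l[a_i^n]_l^2\,\varphi'([g^n]_l)\ge1/2$.
- **(b)** $\|x_i(0)\|\le(1+\gamma)\sqrt N$, and at most one block starts within $1/4$ of a vertex.
- **(c)** On $[0,2]$, $\ |\zeta|_\infty\le2KB$ and $|\langle b,(\zeta^n)'\rangle|\lesssim\varepsilon\|b\|$.

**Lemma 4.** *$g$ is typical with probability at least $1-Cr^2R^{-1-\gamma}$.*

*Proof.* The first three parts of (a) follow from boundedness or subgaussian tails, with failure probability at most $R^{-2}$. By Hoeffding's inequality, each instance of the fourth fails with probability at most $e^{-cd/\mu^2}\le R^{-3}$.

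For (b), a net argument shows that a $1$-subgaussian vector of bounded dimension has norm above $t$ with probability at most $Ce^{-t^2/(2+\gamma)}$. So a given block is too large with probability at most $CR^{-1-\gamma}$. Two blocks near vertices have total squared norm at least $9N/8$. Jointly, and before division by $\beta$, they have variance proxy at most $1+\nu$. So this event also has probability at most $CR^{-1-\gamma}$.

For (c), let $\Pi$ clip all coordinates to height $2KB$, and let $\tilde\zeta$ follow the field $\nabla Z_{S(\tau)}(\Pi\,\cdot)$ from $\xi(0)$. By (5) and (7), this field is globally $\tilde O(\varepsilon/\sqrt L)$-Lipschitz. Hence, for a fixed time and a fixed unit vector $b$, the quantity $\langle b,(\tilde\zeta^n)'\rangle$ is an $\tilde O(\varepsilon/L)$-Lipschitz function of $g$.

Its mean is zero. Indeed, flipping the signs of mode $n$ and one other mode preserves the law of $g$, commutes with the flow, and negates the quantity. By Gaussian concentration, the quantity is $\tilde O(\varepsilon/\sqrt L)$ with probability at least $1-R^{-10}$.

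Take a union bound over the coordinate vectors, the normalized elements of $\mathcal B$, and a time grid of mesh $1/d$ that contains the switching times. Between grid points $\tilde\zeta$ moves by $\tilde O(B/d)$, so the bound extends to all times. In particular $|\tilde\zeta'|_\infty\lesssim\varepsilon B$. Thus clipping never acts, and $\tilde\zeta=\zeta$. ∎

#### A.5.2 Stage I: A Single Dormant Component

A typical $g$ has *candidate* $(i,\chi)$ if $x_i(0)$ is at distance less than $1/6$ from the vertex $\chi$. Replacing $a_i^n$ by $\chi^na_i^n$ leaves $\mathcal W^*$ unchanged. So in Lemmas 5 and 6 we take $\chi=(1,\dots,1)$.

**Lemma 5.** *Let $g$ be typical. Let $\xi$ solve (2) from a point that differs from $\varphi(g)/\beta$ by at most $1/K$ in height. If $g$ has no candidate, then $\xi$ does not blow up. If $g$ has candidate $i$, put $s=x_i^1$. Then the following hold.*

1. *Until $t_i$ or blow-up, the $x_i^n$ are at least $1/2$ and within a factor $2$ of each other, and $x_i'=\lambda_i\nabla P(x_i)+\tilde O(\varepsilon s^{N-1})$.*
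2. *While also $s\le2s_*$, the error in item 1 is $\tilde O(\varepsilon)$, the other blocks have norm at most a constant $C_1$, and $\|\nabla^2(E_S+Z_S)(\xi)\|_{2\to2}\lesssim\varepsilon$.*
3. *If $s$ does not reach $s_*$ by time $t_i$, then $\xi$ does not blow up.*
4. *If $\xi$ blows up by time $t_i$, it does so toward $i$.*

*Proof.* If there is no candidate, put $s=1$. Let $y=\xi-\zeta$. Then
$$y'=\nabla U_S(\xi)+\Gamma,\qquad\Gamma=\nabla E_S(\xi)+\nabla Z_S(\xi)-\nabla Z_S(\zeta).$$
We argue by continuity. Assume the bounds on the $x_i^n$ in item 1, together with
$$\|y\|\le K^2s,\qquad|y|_\infty\le K^2(B+s),\qquad\|x_{i'}\|\le\begin{cases}C_1,&s\le2s_*,\\K^{-7}s,&s>2s_*,\end{cases}\tag{8}$$
where $i'$ ranges over the non-candidate blocks. We show that none of these bounds can be the first to fail.

*The perturbation.* By (a), (c) and (8), $|\langle b,\xi^n\rangle|\lesssim s\|b\|$ for $b\in\mathcal B$. The segment from $\zeta$ to $\xi$ has height $\lesssim B+s$. Lemma 3 and (5) give
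$$\|\Gamma\|\lesssim\nu^{N-1}s^{N-1}+\sigma(B+s)^{N-2}s .$$
The same bound, with $\sigma\sqrt d$ in place of $\sigma$, holds for $|\Gamma|_\infty$. By (7),
$$\|\Gamma\|\lesssim\varepsilon\Big(\frac s{s_0}+\frac{s^{N-1}}{s_0^{N-1}}\Big),\qquad|\Gamma|_\infty\lesssim\varepsilon\Big(\frac{Bs}{s_0}+\frac{s^{N-1}}{s_0^{N-2}}\Big).\tag{9}$$
In the same way, the Hessian in item 2 has norm $\lesssim\nu^{N-1}s^{N-2}+\sigma(B+s)^{N-2}$. This is $\tilde O(\varepsilon)$ for $s\le2s_*$.

Each block satisfies
$$x_k'=\lambda_k\mathbf 1\{\tau<t_k\}\nabla P(x_k)+\tilde O\Big(\varepsilon+\|\Gamma\|+\nu\max_{k'\notin S,\ k'\ne k}\|x_{k'}\|^{N-1}\Big).\tag{10}$$

*The candidate block before $t_i$.* Equations (8)–(10) give the error bounds in items 1 and 2. So every $x_i^n$ increases, and
$$(\log x_i^n)'=(1+\tilde O(\varepsilon))\,\lambda_iP(x_i)/(x_i^n)^2 .$$
A ratio $x_i^n/x_i^k$ starts below $3/2$ and would be decreasing at $2$, so it never reaches $2$. Consequently $s'\ge cs^{N-1}$, and
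$$\int_0^\tau s^{N-1}\le Cs(\tau),\qquad\int_0^\tau s\le C\log(2+s(\tau)).\tag{11}$$

*The other blocks before $t_i$.* While $s\le2s_*$, the integral of the error in (10) is $\lesssim\varepsilon+\nu s_*\lesssim\varepsilon$. These blocks start within $1/K$ of $\mathcal X_\gamma$, and $t_{i'}\le\bar t_{i'}$. By Grönwall's inequality they stay below $C_1/2$, for a suitable constant $C_1$.

For $s>2s_*$, they satisfy $\|x_{i'}'\|\le(CK^{-14}+\tilde O(\varepsilon))s^{N-1}<K^{-7}s'$. This preserves their bound in (8).

*The vector $y$ before $t_i$.* By (11), the integral of $\nabla U_S(\xi)$ has height at most $CKs$. By (9) and (11), the integral of $\Gamma$ has norm $\lesssim\varepsilon s$ and height
$$\lesssim\varepsilon\big(s+B\log(2+s)\big)\lesssim\varepsilon(B+s).$$
So the bounds on $y$ in (8) hold strictly. This proves items 1 and 2.

*No candidate, or $\tau\ge t_i$ with $s(t_i)\le s_*$.* In both cases $U_S$ contains only terms whose blocks are bounded. By (9), $\|\Gamma\|\lesssim\varepsilon$ and $|\Gamma|_\infty\lesssim\varepsilon B$. Until time $2$, the candidate block, if any, moves by $\tilde O(\varepsilon)$. The other blocks stay below $C_1/2$ by the Grönwall argument above. The vector $y$ moves by at most $CK$ in norm and $CK+\tilde O(\varepsilon B)$ in height. So the assumed bounds persist, and there is no blow-up.

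*Item 4.* By (8), blow-up forces $s\to\infty$. Projection orthogonally to $a_i^n$ removes the $i$-th term of $\nabla_nU_S$ and multiplies heights by at most $2\mu$. The remaining terms give
$$|\xi^n-x_i^na_i^n|_\infty\le CK^{-12}s+\tilde O(B).$$
Hence the directions are eventually within $CK^{-11}\le\eta/2$ of the $a_i^n$ in height. ∎

#### A.5.3 Stage II: Narrow Losers Are Rare

**Lemma 6.** *Let $g$ be typical with candidate $i$, and suppose $s$ reaches $s_*$ at a time $\tau_*\le t_i$. Let $\Delta=C_2s_*^{2-N}$, for a large enough constant $C_2$. Then the solution initialized from $g+\Delta\beta\,(a_i^1,\dots,a_i^N)$ blows up strictly before $\tau_*$.*

*Proof.* For $h\in[0,\Delta]$, let $\xi_h$ be the solution initialized from $g+h\beta a_i$. Its initial displacement has height at most $C\mu\Delta\le1/K$, so Lemma 5 applies. We work in the region $\tau\le t_i$, $s\le2s_*$.

Write $\partial_h\xi_h^n=\pi^na_i^n+\delta^n$ with $\delta^n\perp a_i^n$. At time zero, $\partial_h\xi^n_h=\varphi'(g^n+h\beta a_i^n)\circ a_i^n$. By (a), this gives $\pi^n(0)\ge1/4$ and $\|\delta(0)\|\le C$.

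The Hessian of the $i$-th term of $U_S$ involves only the directions $a_i^n$. The Hessian of the other terms has norm at most $C$, because their blocks are bounded and $r\nu\le1$. Its output has overlap with $a_i^n$ smaller by a factor $Cr\nu$. With item 2 of Lemma 5, the variational equation gives
$$\pi'=\lambda_i\nabla^2P(x_i)\,\pi+\tilde O(\varepsilon)(\|\pi\|+\|\delta\|),\qquad\|\delta'\|\le C(\|\pi\|+\|\delta\|).$$

Consider the times up to which all $\pi^n>0$ and $\|\delta\|\le K\sum_n\pi^n$. The Hessian $\nabla^2P(x_i)$ has zero diagonal and off-diagonal entries at least $c$, so $\sum_n\pi^n$ increases. Grönwall's inequality then improves the bound on $\delta$ to $\|\delta\|\le C\sum_n\pi^n$.

Put $v^n=\lambda_iP(x_i)/x_i^n$ and $\psi^n=\pi^n/v^n$. Using $(x_i^k)'=v^k+\tilde O(\varepsilon)$, we compute
$$(\psi^n)'=\sum_{k\ne n}\frac{v^k}{x_i^k}\,(\psi^k-\psi^n)+\tilde O(\varepsilon)\max_k\psi^k .$$
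At an index where $\psi^n$ is smallest, the sum is at least $c(\max\psi-\min\psi)$. Hence $(\min\psi)'\ge-\tilde O(\varepsilon)\min\psi$, and $\min\psi\ge c$. So both assumed conditions persist throughout the region, and in it
$$\partial_hs\ge c\,\partial_\tau s>0 .$$

The time at which $s$ reaches $s_*$ therefore decreases in $h$ at rate at least $c$. For $h=\Delta$ it is at most $\tau_*-c\Delta$. Since $s'\ge cs^{N-1}$ before $t_i$, blow-up follows within time $Cs_*^{2-N}$. This is less than $c\Delta$ when $C_2$ is large. ∎

We now introduce three terms that apply to every $g$, typical or not.

- The *label* of $g$ is the least $i$, if there is one, for which $x_i(0)$ is within $1/5$ of a vertex.
- $g$ *wins* if it has a label $i$ and its solution blows up strictly before $t_i$.
- $g$ is *regular* if its solution never blows up, or if it wins by blowing up toward its label at a time outside $\{t_1,\dots,t_r\}$.

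**Lemma 7.** *We have*
$$\mathbb P(g\text{ is not regular})\le K^{-6}\,\mathbb P(g\text{ wins})+R^{-1-\gamma/2}.$$
*If $t_i=\bar t_i$ for some $i$, then $\mathbb P(g\text{ wins})\ge R^{-1+\gamma_1}$, for a constant $\gamma_1>0$.*

*Proof.* Fix $i$, a vertex $\chi$, and $k$ with $t_k\le t_i$. Define two sets:

- $\mathcal A$ contains the typical $g$ with candidate $(i,\chi)$ for which $s$ reaches $s_*$ by time $t_k$;
- $\mathcal E$ contains all $g$ with label $i$ and $x_i(0)$ within $1/5$ of $\chi$ whose solution blows up strictly before $t_k$.

By Lemma 5 and (b), every typical element of $\mathcal E$ lies in $\mathcal A$.

Let $b=\Delta\beta(\chi^na_i^n)_n$. Shifting $g$ by $b$ moves each initial block by at most $C\Delta$. By (b) and Lemma 6, $\mathcal A+b\subseteq\mathcal E$. On $\mathcal A$, property (a) gives
$$|\langle g,b\rangle|+\|b\|^2/2\le C\Delta L\le CK^{-8}.$$
Comparing Gaussian densities, we obtain $\mathbb P(\mathcal A)\le(1+CK^{-8})\,\mathbb P(\mathcal E)$. Therefore
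$$\mathbb P(\mathcal A\setminus\mathcal E)\le CK^{-8}\,\mathbb P(\mathcal E)+\mathbb P(g\text{ is not typical}).\tag{12}$$

A typical $g$ that is not regular lies in one of the sets $\mathcal A\setminus\mathcal E$. Indeed, by Lemma 5 it has a candidate $(i,\chi)$ and reaches $s_*$ by time $t_i$. If it does not blow up before $t_i$, take $k=i$. Otherwise it blows up toward $i$, so it must do so at one of the times $t_k<t_i$, and we take that $k$.

For fixed $k$, the sets $\mathcal E$ are disjoint and consist of winning points. Summing (12) over $(i,\chi,k)$ and using Lemma 4 proves the first claim.

For the second claim, take $\gamma_1$ much smaller than $\gamma$. Suppose $g$ is typical and $x_i^n(0)\ge1-\gamma_1$ for all $n$. By (b), it has candidate $(i,(1,\dots,1))$. By item 1 of Lemma 5, applied to $\min_nx_i^n$, it blows up by time
$$\frac{1+\tilde O(\varepsilon)}{(N-2)\lambda_i(1-\gamma_1)^{N-2}}<\bar t_i .$$
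So it wins.

In the uniform case Kolmogorov's bound applies to each $\beta x_i^n(0)$, since $\beta$ is large and $\beta\mu/\sqrt d\le\mu/B$ is small. In the Gaussian case the same tail bound is immediate. So the event that $x_i^n(0)\ge1-\gamma_1$ for all $n$ has probability at least $R^{-(1+\gamma_1)(1-\gamma_1)^2}\ge2R^{-1+\gamma_1}$. Subtracting the probability that $g$ is not typical finishes the proof. ∎

#### A.5.4 Stage III: The Race

Given $g_1,\dots,g_R$, we build a schedule $\mathbf t$ as follows. Start from $S=\emptyset$ and run (2) for all components, discarding any that blows up. Add $i$ to $S$ the first time a component with label $i$ blows up, or at the deadline $\bar t_i$ if that comes first.

Let $\mathbf t^{-j}$ be the schedule built without component $j$. It is independent of $g_j$. Call $j$ a *winner*, or *regular*, if $g_j$ has that property under $\mathbf t^{-j}$.

If $j$ is not a winner, then $\mathbf t=\mathbf t^{-j}$. If $j$ wins with label $i$ at time $\tau$, then the two schedules give the same field before $\tau$. In that case $t_i=\tau$, and no other component with label $i$ blows up by time $\tau$. So there is at most one winner per label, and
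$$\sum_j\mathbb P(j\text{ is a winner})\le r.\tag{13}$$

Apply Lemma 7 conditionally on $\mathbf t^{-j}$, and sum over $j$. By (13), all components are regular except with probability $rK^{-6}+R^{-\gamma/2}$.

To bound the probability of reaching a deadline, add an independent $(R+1)$-th component. By (13) and exchangeability, it wins against $\mathbf t$ with probability at most $r/(R+1)$. If $\mathbf t$ reaches a deadline, it wins with conditional probability at least $R^{-1+\gamma_1}$. So a deadline is reached with probability at most $rR^{-\gamma_1}$.

Suppose that all components are regular and no deadline is reached. Then non-winners never blow up under $\mathbf t$. Each $t_i$ is thus the blow-up time of a winner $j_i$, which blows up toward $i$. These times are distinct: if $t_k=t_i$ with $k\ne i$, the same event would give $t_k^{-j_i}=t_i$, contradicting the regularity of $j_i$.

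Proposition 1 now applies. The total failure probability is at most
$$d^{-1}+rK^{-6}+R^{-\gamma/2}+rR^{-\gamma_1}\le1/K,$$
because $R\ge d$ and $K\le d^{N/C_0}$. ∎

### A.6 Proof of Theorem 2

By rescaling, assume that $\mathcal W^*=\otimes_na^n$ and that the entries of $\xi_j(0)$ are uniform on $[-d^{-1/2},d^{-1/2}]$. Set
$$K=d^{2c_0},\qquad\sigma=d^{-\theta/2},\qquad q=8/\theta,\qquad\eta=\sqrt\sigma,\qquad Z=D\circ\mathcal W^* .$$
For small $c_0$, any fixed positive power of $\sigma$ lies below any fixed negative power of $K$.

We work on the event of Lemma 2. Interpolating (5) by the Riesz–Thorin theorem gives, for $|u|_\infty\le 2\mu$,
$$\|\nabla^2(D\circ\otimes_ku^k)(\xi)\|_{q\to q}\lesssim\sigma^{2/q}|\xi|_\infty^{N-2}.\tag{14}$$

Define $Q^n(u)=\nabla_nD(u^1\circ u^1,\dots,u^N\circ u^N)$. Each entry of $Q^n(a)$ is a sum of independent centered terms. Both the size of these terms and the variance of the sum are at most $\mu^{2N}\sigma^2$. By Bernstein's inequality, with probability at least $1-1/d$,
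$$\|Q^n(a)\|_\infty\lesssim\sigma,\qquad\text{and hence}\qquad|\nabla_nZ(a)|_\infty=|a^n\circ Q^n(a)|_\infty\lesssim\sigma.\tag{15}$$

**Admissibility.** Here $z^n=\nabla_nZ(u)-\omega\,u^n\circ Q^n(u)$. On the convex hull of the tube, $|u-a|_\infty\le d^{1/q}\eta=\sigma^{1/4}$. So (15) and the slice bound give $\|Q^n(u)\|_\infty\lesssim\sigma^{1/4}$ there.

It follows that the derivatives of $z^n$ in $\omega$ and $u^n$ are $\lesssim\sigma^{1/4}$. By (14), its derivatives in the other modes are $\lesssim\sigma^{2/q}$. At $u=a$ we have $|z^n|_q\lesssim\sigma=\eta^2$. So $\Omega$ is $(q,\eta)$-admissible.

**Heights stay small.** Let $\xi'=\nabla\mathcal W^*(\xi)+\nabla Z(\xi)$, from any initial point with $|\xi(0)|_\infty\le1$. Let $x$ be its block, and put $s=\max\{1,\|x\|\}$ and $\tau_0=K^{N}$. We claim that $|\xi|_\infty\le2Hs$ until $\tau_0$ or blow-up, for some $H\lesssim1$ defined below.

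Suppose this bound holds up to some time. By (4), until that time
$$x'=\nabla P(x)+\tilde O(\sigma s^{N-1}).\tag{16}$$
Let $M$ be a large constant. Until $\|x\|$ first reaches $M$, the differences $(x^n)^2-(x^k)^2$ stay at most $2$ in size. At that moment, the $|x^n|$ are therefore within a factor $3/2$ of each other. Also $P(x)>0$, because $\|x\|$ is not decreasing. From then on, as in Lemma 5, the ratios stay below $2$ and $s'\ge cs^{N-1}$. In all cases, $\int_0^\tau s^{N-1}\le C\tau_0\,s(\tau)$.

The path $X=\xi/s$ solves $X=X_0+\Psi(X)$, where
$$X_0(\tau)=\frac{\xi(0)+\int_0^\tau\nabla\mathcal W^*(\xi)}{s(\tau)},\qquad\Psi(Y)(\tau)=\frac1{s(\tau)}\int_0^\tau s^{N-1}\nabla Z(Y).$$
Take all norms of paths as suprema over time. By (5), there is $1\le A\lesssim1$, independent of $H$, such that $|X_0|_\infty\le A$ and, for paths of height at most $h$ with $h\ge1$,
$$|\Psi(Y)|_\infty\le Ah^N,\qquad\|\Psi(Y)-\Psi(\tilde Y)\|\le A\sigma h^N\|Y-\tilde Y\| .$$

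Let $J=\lceil4/\theta\rceil$ and $H=(2A)^{(N+1)^J}$. By induction, the iterates $X_{k+1}=X_0+\Psi(X_k)$ have height at most $H$ up to $X_J$. On paths of height at most $2H$, the map $\Psi$ has Lipschitz constant $A\sigma(2H)^N\le\sqrt\sigma$. Thus
$$\|X-X_J\|\le CH\sigma^{J/2}\le CH/d,\qquad\text{so}\qquad|X|_\infty\le H+CH/\sqrt d<2H .$$
The claim follows by continuity.

**Every early blow-up is toward the ground truth.** Suppose $\xi$ blows up by time $\tau_0$. Then $s\to\infty$. Put $y^n=\xi^n-x^na^n$. Its derivative is the projection of $\nabla_nZ(\xi)$ orthogonal to $a^n$. Comparing $\xi$ with $(x^na^n)_n$ by (14) and (15), we get
$$|y'|_q\lesssim\sigma s^{N-1}+\sigma^{2/q}s^{N-2}|y|_q .$$
Dividing by $s'\ge cs^{N-1}$ gives $d|y|_q/ds\le\tilde O(\sigma)+|y|_q/(2s)$. Hence $\limsup|y|_q/s\lesssim\sigma$. Since $P(x)>0$, an even number of sign flips makes the directions eventually lie within $\eta/2$ of the $a^n$.

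**The race.** Suppose $x^n(0)\ge1/K$ for all $n$. By (16), the solution blows up by time $CK^{N-2}<\tau_0$. Since $\mu/K\to0$, Kolmogorov's bound shows that a given component starts this way with probability at least $\exp(-Cd^{1-4c_0})$. Among $R\ge\exp(d^{1-c_0})$ components, some component does so with probability tending to one.

The blow-up time is homogeneous of degree $2-N$ in the initial point. Each of its finite level sets therefore meets every ray at most once, and has measure zero. So almost surely a single component blows up first. Taking its blow-up time as $t_1$, Proposition 1 completes the proof. ∎
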